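\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cY}{\mathcal{Y}}

\title{A short proof of the DPG error estimates for\\ linear quadratic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
F\"uhrer and Fuica proved a priori and a posteriori error estimates for a DPG discretization of linear quadratic optimal control problems with convex control constraints, assuming a well-posed state equation and a Fortin operator. Under the same assumptions we derive both sets of estimates from one elementary lemma. The proof introduces no auxiliary state or adjoint problem and uses no error estimate for the DPG or DPG* method. The generic constants are independent of the regularization parameter. The a priori control estimate contains a term that may be negative. We obtain it with the factor two, as the original proof does, and show that this factor cannot be merged with the generic constant.
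\end{abstract}

\noindent\textbf{Key words.} optimal control, control constraints, discontinuous Petrov--Galerkin method, inf-sup stability, error estimates.

\smallskip
\noindent\textbf{AMS subject classifications.} 49M25, 65N15, 65N30.

\section{Introduction}\label{sec:intro}

Error estimates for control-constrained optimal control problems are usually obtained by decoupling the optimality system. One freezes the control or the state, solves the resulting linear problems, and inserts these auxiliary solutions between the exact and the discrete ones; see, e.g., \cite{AOS,Hinze,HPUU} for a priori and \cite{KRS} for a posteriori estimates.

The discontinuous Petrov--Galerkin (DPG) method \cite{DG} computes its test space from its trial space. For a well-posed problem it is stable whenever a Fortin operator exists \cite{GQ}. F\"uhrer and Fuica \cite{FF} applied it to an abstract linear quadratic control problem. Their main result \cite[Theorem 4.5]{FF} bounds the errors in the control, the state, and the adjoint state by best-approximation errors and a term that accounts for the discretization of the control. Its proof passes through three auxiliary discrete saddle point problems and invokes the quasi-optimality of the DPG method \cite{CDG} and of its dual, the DPG* method \cite{DGK}. Their a posteriori estimates \cite[Theorems 4.8 and 4.11]{FF} have a separate proof with four further auxiliary problems.

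We prove these three theorems, under the same hypotheses, without any of those auxiliary problems or error estimates. The work is done by Lemma \ref{lem:main}. For any inf-sup stable pair of subspaces, it bounds the error by the \emph{distance} of the exact solution to the pair and the \emph{residuals} tested on the pair. For the DPG spaces the residuals vanish, which gives the a priori estimates. For the whole spaces the distance vanishes, which gives the a posteriori estimates. The lemma follows from the two inf-sup inequalities, the optimality condition, and one algebraic identity. The only outside results we need are basic Hilbert space theory and the Ne\v{c}as theorem.

The closest earlier argument is due to Gaspoz, Kreuzer, Veeser, and Wollner \cite{GKVW1,GKVW2}, who also base a priori and a posteriori bounds on a common stability property. They eliminate the control, rescale the adjoint state, and prove an inf-sup inequality for the resulting nonlinear form \cite[Theorem 2.1]{GKVW2}. Their test function combines two auxiliary solutions with a weighted copy of the error in which the sign of the state component is reversed. Our identity \eqref{eq:identity} is the cancellation behind that last choice. We need no elimination, rescaling, or weight, and discretized controls require no additional argument. In return, their approach gives a better dependence on a small regularization parameter in a rescaled error measure, which we do not recover. For the whole spaces, our lemma is also close to the error--residual equivalence of \cite{KRS} and to the coercivity estimate \cite[Theorem 6]{FK}, both of which are proved with auxiliary solutions. Two further ingredients are known: the first step of the lemma follows the second Strang lemma \cite[Section 4.2]{Ciarlet}, and the fact that a DPG* solution is an optimal test function can be found in \cite{KVD}. Our contribution is the short route from these ideas to the estimates of \cite{FF}.

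Section \ref{sec:prelim} fixes notation. Section \ref{sec:ocp} states the control problem, derives its optimality conditions, and proves the lemma. Section \ref{sec:discrete} deduces the error estimates. Section \ref{sec:examples} gives two small examples concerning the form of the a priori bound.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation for spaces}

Throughout, $U$, $Y$, $V$, and $\cY$ are real Hilbert spaces, $b\colon Y\times V\to\mathbb{R}$ is a bounded bilinear form, and $D\colon U\to V'$ and $O\colon Y\to\cY$ are bounded linear operators. We define $B\colon Y\to V'$, $B^*\colon V\to Y'$, $D^*\colon V\to U$, and $O^*\colon\cY\to Y'$ by
\[
\langle By,v\rangle=\langle B^*v,y\rangle=b(y,v),\qquad
(D^*v,u)_U=\langle Du,v\rangle,\qquad
\langle O^*g,y\rangle=(g,Oy)_{\cY}.
\]
Thus $D^*$ and $O^*$ include the Riesz maps that are written out in \cite{FF}. For a closed subspace $X$ of a Hilbert space, $\dist(\cdot,X)$ is the distance to $X$, and $\|\ell\|_{X'}$ is the norm of the restriction of a functional $\ell$ to $X$.

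\subsection{Stable pairs}

\begin{definition}[stable pair]
Closed subspaces $X\subseteq Y$ and $Z\subseteq V$ form a \emph{stable pair} with constant $\beta>0$ if
\begin{equation}\label{eq:stable}
\beta\|x\|_Y\le\|Bx\|_{Z'}\quad\forall x\in X,\qquad
\beta\|z\|_V\le\|B^*z\|_{X'}\quad\forall z\in Z.
\end{equation}
\end{definition}

The Ne\v{c}as theorem \cite{Necas} states that a bounded linear operator between Hilbert spaces is an isomorphism if it is bounded below and its dual is injective. For a stable pair, $B$ and $B^*$ therefore induce isomorphisms $X\to Z'$ and $Z\to X'$.

We write $C$ for a positive constant that depends only on $\|b\|$, $\|D\|$, $\|O\|$, and the constant $\beta$ of the pair in use. The notation $a_1\lesssim a_2$ means $a_1\le Ca_2$.

\section{The optimal control problem}\label{sec:ocp}

\subsection{Problem formulation}

Fix $\alpha>0$, $y_d\in\cY$, and a non-empty closed convex set $U_{ad}\subseteq U$, which need not be bounded. For a stable pair $(X,Z)$ and a non-empty convex set $K\subseteq U$, consider
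\begin{equation}\label{eq:ocp}
\min_{(y,u)\in X\times K}\ \frac12\|Oy-y_d\|_{\cY}^2+\frac{\alpha}{2}\|u\|_U^2
\quad\text{subject to}\quad b(y,z)=\langle Du,z\rangle\quad\forall z\in Z.
\end{equation}
The \emph{continuous problem} is the case $(X,Z,K)=(Y,V,U_{ad})$. As in \cite{FF}, we assume that, for some $C_b>0$,
\begin{equation}\label{eq:infsup}
C_b\|y\|_Y\le\|By\|_{V'}\quad\forall y\in Y,\qquad \ker B^*=\{0\}.
\end{equation}
Then $B$ is an isomorphism and $\|(B^*)^{-1}\|=\|B^{-1}\|\le C_b^{-1}$. Hence $(Y,V)$ is a stable pair with $\beta=C_b$.

\subsection{Existence of solution and optimality conditions}

The next result is classical; see, e.g., \cite[Chapter 2]{Troeltzsch}. We prove it in a form that covers the continuous and the discrete problem together.

\begin{theorem}[existence and optimality conditions]\label{thm:opt}
Let $(X,Z)$ be a stable pair and let $K\subseteq U$ be non-empty and convex. Problem \eqref{eq:ocp} has at most one solution, and it has one if $K$ is closed. If $(y,u)$ is a solution and its adjoint state $p\in Z$ is defined by
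\begin{equation}\label{eq:adj}
b(x,p)=(Oy-y_d,Ox)_{\cY}\quad\forall x\in X,
\end{equation}
then
\begin{equation}\label{eq:vi}
(D^*p+\alpha u,u'-u)_U\ge0\quad\forall u'\in K.
\end{equation}
\end{theorem}

\begin{proof}
The constraint reads $y=Su$ with $S\colon U\to X$ linear and bounded. The cost is then a continuous, strictly convex, and coercive function of $u$, which gives the first assertion. At a minimizer, its derivative in the direction $u'-u$ is nonnegative:
\[
(Oy-y_d,OS(u'-u))_{\cY}+\alpha(u,u'-u)_U\ge0.
\]
The first term equals $b(S(u'-u),p)=\langle D(u'-u),p\rangle$.
\end{proof}

We denote by $(\bar u,\bar y,\bar p)$ the optimal control, state, and adjoint state of the continuous problem. Following \cite{FF}, we define the multiplier $\bar\lambda\in Y$ by
\begin{equation}\label{eq:lambda}
b(\bar\lambda,v)=(\bar p,v)_V\quad\forall v\in V.
\end{equation}

\subsection{A stability estimate}

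\begin{lemma}[distance plus residual]\label{lem:main}
Assume \eqref{eq:infsup}, and let $(X,Z)$ be a stable pair. For an arbitrary triple $(u,y,p)\in U_{ad}\times X\times Z$, set
\begin{gather*}
r:=Du-By,\qquad s:=O^*(Oy-y_d)-B^*p,\qquad \delta:=(D^*p+\alpha u,u-\bar u)_U,\\
\rho:=\dist(\bar y,X)+\|r\|_{Z'},\qquad \sigma:=\dist(\bar p,Z)+\|s\|_{X'}.
\end{gather*}
Then the errors $e_u:=\bar u-u$, $e_y:=\bar y-y$, and $e_p:=\bar p-p$ satisfy
\begin{gather}
\|e_y\|_Y\lesssim\rho+\|e_u\|_U,\qquad \|e_p\|_V\lesssim\rho+\sigma+\|e_u\|_U,\label{eq:main_states}\\
\alpha^2\|e_u\|_U^2\le2\alpha\delta+C(\rho+\sigma)^2.\label{eq:main_control}
\end{gather}
\end{lemma}

\begin{proof}
The continuous state and adjoint equations give
\begin{equation}\label{eq:residuals}
r=Be_y-De_u,\qquad s=B^*e_p-O^*Oe_y.
\end{equation}
Let $x\in X$ and $z\in Z$ be the orthogonal projections of $e_y$ and $e_p$. Since $y\in X$ and $p\in Z$, we have $\|e_y-x\|_Y=\dist(\bar y,X)$ and $\|e_p-z\|_V=\dist(\bar p,Z)$.

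\emph{Step 1} (state and adjoint state). By \eqref{eq:stable} and \eqref{eq:residuals},
\begin{align*}
\beta\|x\|_Y&\le\|r+De_u-B(e_y-x)\|_{Z'}\lesssim\rho+\|e_u\|_U,\\
\beta\|z\|_V&\le\|s+O^*Oe_y-B^*(e_p-z)\|_{X'}\lesssim\sigma+\|e_y\|_Y.
\end{align*}
The triangle inequality yields \eqref{eq:main_states}. Put $\eta:=\rho+\sigma$ and $N:=\eta+\|e_u\|_U$. By \eqref{eq:main_states} and \eqref{eq:residuals}, each of $\|e_y\|_Y$, $\|e_p\|_V$, $\|r\|_{V'}$, and $\|s\|_{Y'}$ is at most $CN$.

\emph{Step 2} (control). Test the first equation in \eqref{eq:residuals} with $e_p$, the second with $e_y$, and subtract. The terms $b(e_y,e_p)$ cancel:
\begin{equation}\label{eq:identity}
\|Oe_y\|_{\cY}^2-\langle De_u,e_p\rangle=\langle r,e_p\rangle-\langle s,e_y\rangle.
\end{equation}
Splitting $e_p=z+(e_p-z)$ and $e_y=x+(e_y-x)$, we bound the right-hand side by
\[
\|r\|_{Z'}\|e_p\|_V+\|r\|_{V'}\dist(\bar p,Z)+\|s\|_{X'}\|e_y\|_Y+\|s\|_{Y'}\dist(\bar y,X)\lesssim\eta N.
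\]
Hence $-\langle De_u,e_p\rangle\lesssim\eta N$. The boundedness of $D$ also gives $-\langle De_u,e_p\rangle\lesssim\|e_u\|_UN$. Taking the smaller of the two bounds, we get
\[
-\langle De_u,e_p\rangle\lesssim\min\{\eta,\|e_u\|_U\}\,(\eta+\|e_u\|_U)\le2\eta\|e_u\|_U.
\]
Finally, since $u\in U_{ad}$, condition \eqref{eq:vi} for the continuous problem gives $(D^*\bar p+\alpha\bar u,e_u)_U\le0$. Inserting $\bar p=p+e_p$ and $\bar u=u+e_u$, we obtain
\[
\alpha\|e_u\|_U^2\le\delta-\langle De_u,e_p\rangle\le\delta+C\eta\|e_u\|_U
\le\delta+\frac{C^2\eta^2}{2\alpha}+\frac{\alpha}{2}\|e_u\|_U^2,
\]
which proves \eqref{eq:main_control}.
\end{proof}

\section{Discrete approximation}\label{sec:discrete}

Let $Y_h\subseteq Y$ and $V_h\subseteq V$ be finite dimensional subspaces. The trial-to-test operator $\Theta_h\colon Y\to V_h$ and the optimal test space $Z_h$ are given by
\begin{equation}\label{eq:theta}
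(\Theta_hy,v_h)_V=b(y,v_h)\quad\forall v_h\in V_h,\qquad Z_h:=\Theta_h(Y_h).
\end{equation}
Note that $\|\Theta_h\|\le\|b\|$. Let $U_h\subseteq U$ be any subspace for which $U_{ad,h}:=U_h\cap U_{ad}$ is non-empty. The choice $U_h=U$ is the variational discretization of \cite{Hinze}.

\begin{definition}[Fortin operator]
A \emph{Fortin operator} with constant $C_\Pi>0$ is a map $\Pi\colon V\to V_h$ such that $\|\Pi v\|_V\le C_\Pi\|v\|_V$ and $b(w_h,\Pi v)=b(w_h,v)$ for all $v\in V$ and $w_h\in Y_h$.
\end{definition}

\subsection{Discrete optimal control problem}

We first recall the stability argument of Gopalakrishnan and Qiu \cite{GQ}.

\begin{lemma}[stability of the DPG pair]\label{lem:pair}
If \eqref{eq:infsup} holds and a Fortin operator exists, then $\Theta_h\colon Y_h\to Z_h$ is bijective and $(Y_h,Z_h)$ is a stable pair with $\beta=C_b/C_\Pi$.
\end{lemma}

\begin{proof}
For $w_h\in Y_h$ and $v\in V$ we have $b(w_h,v)=(\Theta_hw_h,\Pi v)_V\le C_\Pi\|\Theta_hw_h\|_V\|v\|_V$. By \eqref{eq:infsup}, $\beta\|w_h\|_Y\le\|\Theta_hw_h\|_V$. This gives bijectivity and
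\[
b(w_h,\Theta_hw_h)=\|\Theta_hw_h\|_V^2\ge\beta\|w_h\|_Y\|\Theta_hw_h\|_V,
\]
which implies both inequalities in \eqref{eq:stable}.
\end{proof}

The \emph{discrete problem} of \cite{FF} is \eqref{eq:ocp} with $(X,Z,K)=(Y_h,Z_h,U_{ad,h})$. By Theorem \ref{thm:opt}, it has a unique solution $(\bar y_h,\bar u_h)$ whenever $U_{ad,h}$ is closed, in particular if $U_h=U$ or $\dim U_h<\infty$. The discrete adjoint variables $(\bar\lambda_h,\bar p_h)\in Y_h\times V_h$ are defined in \cite{FF} by
\begin{equation}\label{eq:mixed}
(\bar p_h,v_h)_V=b(\bar\lambda_h,v_h),\qquad
b(w_h,\bar p_h)=(O\bar y_h-y_d,Ow_h)_{\cY}\qquad\forall(v_h,w_h)\in V_h\times Y_h.
\end{equation}
The first equation says that $\bar p_h=\Theta_h\bar\lambda_h\in Z_h$, and the second is \eqref{eq:adj}. So \eqref{eq:mixed} is uniquely solvable, and $\bar p_h$ is the adjoint state of Theorem \ref{thm:opt} for the pair $(Y_h,Z_h)$.

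\subsection{A priori error estimates}

We abbreviate
\begin{gather*}
E_y:=\dist(\bar y,Y_h),\qquad E_p:=\dist(\bar p,V_h),\qquad E_\lambda:=\dist(\bar\lambda,Y_h),\\
\delta_h:=\inf_{u_h\in U_{ad,h}}(D^*\bar p_h+\alpha\bar u_h,u_h-\bar u)_U.
\end{gather*}
The following result is \cite[Theorem 4.5]{FF}, with the constant in front of $\delta_h$ made explicit.

\begin{theorem}[error estimates]\label{thm:apriori}
Suppose that \eqref{eq:infsup} holds and that a Fortin operator exists. Let $(\bar y_h,\bar u_h)$ solve the discrete problem, and let $\bar p_h$ be given by \eqref{eq:mixed}. Then
\begin{align}
\alpha^2\|\bar u-\bar u_h\|_U^2&\le2\alpha\delta_h+C\bigl(E_y^2+E_p^2+E_\lambda^2\bigr),\label{eq:apriori_u}\\
\|\bar y-\bar y_h\|_Y^2&\lesssim E_y^2+\|\bar u-\bar u_h\|_U^2,\notag\\
\|\bar p-\bar p_h\|_V^2&\lesssim E_y^2+E_p^2+E_\lambda^2+\|\bar u-\bar u_h\|_U^2.\notag
\end{align}
The constants depend only on $\|b\|$, $\|D\|$, $\|O\|$, and $C_b/C_\Pi$.
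\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:main} to the pair $(Y_h,Z_h)$ and the triple $(\bar u_h,\bar y_h,\bar p_h)$. By the discrete state and adjoint equations, $r$ vanishes on $Z_h$ and $s$ vanishes on $Y_h$. Thus $\rho=E_y$ and $\sigma=\dist(\bar p,Z_h)$. By \eqref{eq:vi} for the discrete problem, the infimum defining $\delta_h$ is attained at $\bar u_h$, so $\delta=\delta_h$.

It remains to bound $\sigma$. By \eqref{eq:lambda} and \eqref{eq:theta}, $\Theta_h\bar\lambda$ is the orthogonal projection of $\bar p$ onto $V_h$. Therefore
\[
\sigma\le\|\bar p-\Theta_h\bar\lambda\|_V+\inf_{w_h\in Y_h}\|\Theta_h(\bar\lambda-w_h)\|_V\le E_p+\|b\|E_\lambda.\qedhere
\]
\end{proof}

\begin{remark}[the sign of $\delta_h$]\label{rem:sign}
In \cite{FF}, estimate \eqref{eq:apriori_u} is displayed with one symbol $\lesssim$ in front of $\alpha\delta_h+E_y^2+E_p^2+E_\lambda^2$, and the proof given there yields exactly \eqref{eq:apriori_u}. If $\delta_h\ge0$, or if $\delta_h$ is replaced by a nonnegative upper bound as in the applications in \cite{FF}, then \eqref{eq:apriori_u} gives the estimate with a single constant. If $\delta_h<0$, the version with a single constant can fail; see section \ref{sec:ex_sign}.
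\end{remark}

\begin{remark}[the role of the multiplier]\label{rem:multiplier}
The first paragraph of the proof shows that Theorem \ref{thm:apriori} holds with $\dist(\bar p,Z_h)^2$ in place of $E_p^2+E_\lambda^2$. This distance is a lower bound for $\|\bar p-\bar p_h\|_V$, since $\bar p_h\in Z_h$. It can vanish while $E_\lambda>0$; see section \ref{sec:ex_multiplier}.
\end{remark}

\subsection{A posteriori error estimates}

Let $\tilde u$ be the projection of $-\alpha^{-1}D^*\bar p_h$ onto $U_{ad}$, that is, the unique element of $U_{ad}$ with
\begin{equation}\label{eq:tilde}
(D^*\bar p_h+\alpha\tilde u,u-\tilde u)_U\ge0\quad\forall u\in U_{ad}.
\end{equation}
The estimators of \cite{FF} are
\[
R_{ct}:=\|\tilde u-\bar u_h\|_U,\qquad
R_{st}:=\|D\bar u_h-B\bar y_h\|_{V'},\qquad
R_{adj}:=\|O^*(O\bar y_h-y_d)-B^*\bar p_h\|_{Y'}.
\]
The next two results are \cite[Theorems 4.8 and 4.11]{FF}.

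\begin{theorem}[reliability estimates]\label{thm:reliability}
Under the assumptions of Theorem \ref{thm:apriori},
\begin{align*}
\alpha^2\|\bar u-\bar u_h\|_U^2&\lesssim(1+\alpha^2)R_{ct}^2+R_{st}^2+R_{adj}^2,\\
\|\bar y-\bar y_h\|_Y^2&\lesssim R_{st}^2+\|\bar u-\bar u_h\|_U^2,\\
\|\bar p-\bar p_h\|_V^2&\lesssim R_{st}^2+R_{adj}^2+\|\bar u-\bar u_h\|_U^2.
\end{align*}
The constants depend only on $\|b\|$, $\|D\|$, $\|O\|$, and $C_b$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:main} to the pair $(Y,V)$, for which both distances vanish. The triple $(\bar u_h,\bar y_h,\bar p_h)$ has $\rho=R_{st}$ and $\sigma=R_{adj}$, so \eqref{eq:main_states} gives the last two estimates. The triple $(\tilde u,\bar y_h,\bar p_h)$ has $\rho\le R_{st}+\|D\|R_{ct}$ and $\sigma=R_{adj}$. It also has $\delta\le0$, by \eqref{eq:tilde} with $u=\bar u$. Hence \eqref{eq:main_control} gives $\alpha\|\bar u-\tilde u\|_U\lesssim R_{ct}+R_{st}+R_{adj}$, and the first estimate follows from $\|\bar u-\bar u_h\|_U\le\|\bar u-\tilde u\|_U+R_{ct}$.
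\end{proof}

\begin{theorem}[efficiency estimates]\label{thm:efficiency}
Under the assumptions of Theorem \ref{thm:apriori}, we have $R_{ct}\le\|\tilde u-\bar u\|_U+\|\bar u-\bar u_h\|_U$ and
\[
R_{st}\lesssim\|\bar y-\bar y_h\|_Y+\|\bar u-\bar u_h\|_U,\qquad
R_{adj}\lesssim\|\bar p-\bar p_h\|_V+\|\bar y-\bar y_h\|_Y.
\]
\end{theorem}

\begin{proof}
The first bound is the triangle inequality. For the other two, take norms in \eqref{eq:residuals} with $(u,y,p)=(\bar u_h,\bar y_h,\bar p_h)$.
\end{proof}

\section{Examples}\label{sec:examples}

For applications of these theorems to the Poisson and Stokes equations we refer to \cite[Section 5]{FF}. The two examples below justify Remarks \ref{rem:sign} and \ref{rem:multiplier} and play no part in the proofs. In both, $U=U_h=\mathbb{R}$, $U_{ad}=[1,2]$, $Y=V=\cY=\mathbb{R}^2$, $b$ is the Euclidean inner product, and $O$ is the identity. Consequently, $\bar y=D\bar u$ and $\bar\lambda=\bar p=\bar y-y_d$.

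\subsection{A negative control term}\label{sec:ex_sign}

Take $Y_h=V_h=\mathbb{R}\times\{0\}$, $\Pi v=(v_1,0)$, $Du=(0,4u)$, $y_d=(0,16)$, and $\alpha=16$. The continuous cost is $\frac12(4u-16)^2+8u^2$, so $\bar u=2$, $\bar y=(0,8)$, and $\bar p=\bar\lambda=(0,-8)$. The discrete solution is $\bar u_h=1$ with $\bar y_h=\bar p_h=0$. Thus $\delta_h=-16$ and
\[
\alpha\delta_h+E_y^2+E_p^2+E_\lambda^2=-256+3\cdot64<0.
\]
No positive multiple of this sum bounds $\alpha^2\|\bar u-\bar u_h\|_U^2=256$.

\subsection{A multiplier outside the trial space}\label{sec:ex_multiplier}

Take $Y_h=\operatorname{span}\{(1,1)\}$, $V_h=\mathbb{R}\times\{0\}$, $\Pi v=(v_1+v_2,0)$, $Du=(u,u)$, $y_d=(0,1)$, and any $\alpha>0$. Then $Z_h=V_h$. The continuous cost is increasing on $[1,2]$, so $\bar u=1$, $\bar y=(1,1)\in Y_h$, and $\bar p=(1,0)\in Z_h$. Moreover, $\delta_h\le0$ because $\bar u\in U_{ad,h}$. By Remark \ref{rem:multiplier} all three errors vanish, although $\bar\lambda=(1,0)\notin Y_h$.

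\end{document}
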